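# Learning M-locations at the rate of the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M-location of a convex loss is in general a non-convex objective, and existing guarantees for it and its surrogates either depend on the dimension or stop at stationarity. We show that for bounded convex Lipschitz losses on a Hilbert ball, it can be minimized globally with excess risk $O(n^{-1/2})$, with no dimensional or logarithmic factor. The same holds for every smooth, strictly monotone risk function. In the other direction, no non-monotone risk function can be learned independently of the dimension, and an M-location with an odd score has the root-$n$ rate only if that score is smooth. For the arctangent score, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ examples and $\exp(\Theta(1/\varepsilon))$ loss evaluations.

## 1 Introduction

Let $L(h)$ be a random loss that is convex and Lipschitz in a candidate $h$ from the unit ball of a Hilbert space. Its expectation can be minimized to accuracy $O(n^{-1/2})$ from $n$ examples in any dimension, even though uniform convergence fails [16]. We ask which other summaries of the loss distribution can be learned equally well.

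The motivating case is the *M-location* [9, 11]. Given an increasing score $\psi$, this is the number $M(h)$ solving
$$\mathbf E_\mu\,\psi\big(L(h)-M(h)\big)=0. \tag{1}$$
Holland [9] proposed it as a goal of learning, with the score $\psi(u)=\operatorname{atan}(u/\sigma)$, which moves from the median to the mean as $\sigma$ grows. Regarding direct minimization as intractable, he substituted the location-deviation risks
$$R_\sigma(X):=\min_{\theta\in\mathbb R}\big[\theta+\eta\,\mathbf E\rho_\sigma(X-\theta)\big], \tag{2}$$
and showed that stochastic gradient descent finds nearly stationary points in any Hilbert space. This leaves open whether either (1) or (2) can be minimized globally from a sample whose size is free of the dimension.

**Our approach.** We run gradient descent many times, skipping examples at random, and select one iterate using held-out data. The pool of iterates has $\exp(O(\sqrt n))$ elements, so a union bound gives only the rate $n^{-1/4}$. The main work is to show that near-minimizers of a smooth monotone risk, which may be far apart, have losses that fluctuate no more than those of a linear class.

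**Our contributions.**

- Every smooth, strictly monotone risk function has minimax excess risk of order $n^{-1/2}$ (Theorem 4). This covers (1) for all $0<\sigma<\infty$. The risk function need not be convex.
- The whole loss distribution of a near-minimizer generalizes (Theorem 6). In $\mathbb R^d$, every empirical minimizer therefore has excess risk $O(n^{-1/2}+d\log(3n)/n)$ (Corollary 7).
- A continuous risk function is learnable independently of the dimension if and only if it is monotone (Theorem 8). Beyond an explicit threshold for $\eta$, the surrogate (2) is thus not learnable, whereas the objective it replaced is.
- For M-locations, the smoothness of the score governs both the sample size and the number of loss evaluations (Theorem 9 and Corollary 10). Exponential computation is unavoidable for the arctangent score.

**Relation to existing literature.** Global guarantees for minimizers of M-estimators [3] and for general risk functions [12, 13] rest on uniform convergence; see [10] for a survey. For convex Lipschitz losses, uniform convergence costs $\sqrt{d/n}$ in the worst case [7]. The closest result to ours is that of Carmon, Livni and Yehudayoff [4], who show that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ examples suffice for empirical minimizers of the *mean*. They linearize the loss at one minimizer and use the non-negativity of the remainder. We borrow this idea, but without a convex objective we need different linearizations at each location and scale.

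Our chaining uses entropy in the manner of [1, 15], and its self-bounding step is modeled on van Handel's contraction principle [8]. Lemma 12 is a relative of the measure decompositions in [5, 6]. Building candidates by guessing the feedback of an online learner goes back to [2]. The lower bounds adapt Feldman's device [7] of attaching convex penalties to the words of a code.

**Notation and terminology.** We write $\mathbf E_\mu$ for expectation over a test point $z\sim\mu$, and $L'(h)$ for the gradient of $L(h)=L(h;z)$ in $h$. The Wasserstein-1 distance is $W_1$, and $\operatorname{Ent}$ is Shannon entropy. The relation $\lesssim$ hides factors depending only on the parameter $\kappa$ defined below. All proofs are in the appendix.

## 2 A smooth class of risk functions

A *risk function* $R$ is a $W_1$-continuous real function of the law of a $[0,1]$-valued random variable. It is *monotone* if $X\le Y$ implies $R(X)\le R(Y)$. The following definition quantifies smoothness and strict monotonicity.

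**Definition 1.** Let $0<\kappa\le1\le\gamma$. We call $R$ *$(\kappa,\gamma)$-regular* if to the law of each $X$ there corresponds a $\gamma$-Lipschitz function $w_X:[0,1]\to[\kappa,1/\kappa]$ such that, for all jointly distributed $X,Y$ in $[0,1]$,
$$\big|R(Y)-R(X)-\mathbf E\,w_X(X)(Y-X)\big|\le\gamma\,\mathbf E(Y-X)^2. \tag{3}$$

**Proposition 2** (Examples).

(a) *Suppose $\psi(0)=0$, and that on $[-1,1]$ the derivative $\psi'$ is $\lambda$-Lipschitz with values in $[\kappa,1]$. Then the M-location is $(\kappa,\max\{1,2\lambda/\kappa^2\})$-regular.*

(b) *If $g,\phi_1,\dots,\phi_k$ are twice continuously differentiable and $\sum_i(\partial_ig)\phi_i'$ is bounded below by a positive constant, then $g(\mathbf E\phi_1(X),\dots,\mathbf E\phi_k(X))$ is regular.*

Rescaling a score leaves $M$ unchanged, so (a) covers the arctangent score through $\sigma\operatorname{atan}(u/\sigma)$, with $\kappa=\sigma^2/(1+\sigma^2)$ and $\lambda=1/\sigma$. Part (b) covers the tilted risks $t^{-1}\log\mathbf Ee^{tX}$ of [14], including the non-convex range $t<0$.

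In (2), $\rho_0(u)=|u|$, $\rho_\infty(u)=u^2$, and otherwise $\rho_\sigma(u)=\int_0^{u/\sigma}\operatorname{atan}$. The respective requirements on the weight are $\eta>1$, $\eta>0$ and $\eta>2\sigma/\pi$.

**Proposition 3** (Location-deviation risks). *Set $c_0=0$, $c_\infty=1/(2\eta)$, and otherwise $c_\sigma=\sigma\tan(\sigma/\eta)$. Then $R_\sigma$ is a risk function, and it is monotone if and only if $c_\sigma\ge1$.*

For example, the setting $\eta=2\sigma^2$ used in [9] for $\sigma\ge1$ gives $c_\sigma\le\tan(1/2)<1$.

## 3 Learning algorithm analysis

We make the following assumptions throughout.

- **A1.** The feasible set $C$ is a non-empty closed convex subset of the unit ball of a separable Hilbert space $\mathcal H$.
- **A2.** The loss is measurable in $z$, and convex and differentiable in $h\in\mathcal H$. For $h\in C$ it satisfies $0\le L(h)\le1$ and $\|L'(h)\|\le1$.
- **A3.** The examples $L_1,L_2,\dots$ are independent copies of the random function $L$.

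**How to measure performance?** Write $R(h):=R(L(h))$, $R^*:=\inf_CR$ and $\Delta(h):=R(h)-R^*$. The *minimax excess risk* $\mathcal E_n(R)$ is the infimum of those $\varepsilon$ for which, on every $C$ as in A1, some learner using $n$ examples attains $\Delta\le\varepsilon$ with probability at least $3/4$ for every loss as in A2. An *evaluation* returns $L_i(h)$ and $L_i'(h)$ for a chosen $i$ and $h$.

Let $\nu_h$ be the law of $L(h)$, let $\hat\nu_h$ be the empirical law of $L_1(h),\dots,L_n(h)$, and put $\hat R(h):=R(\hat\nu_h)$.

> **Algorithm 1** (Randomly thinned gradient descent with selection).
>
> **Inputs:** $2n$ examples with $n\ge\gamma$, an initial point $h_1\in C$, and a number of runs $N$.
>
> 1. Set $\varepsilon=\sqrt{\gamma/n}$ and $k=\lceil\varepsilon^{-2}\rceil$. Let $\mathcal V$ be a minimal sup-norm $\varepsilon$-net of the $\gamma$-Lipschitz functions $[0,1]\to[\kappa,1/\kappa]$.
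> 2. For each $v\in\mathcal V$, make $N$ runs of the following recursion for $t=1,\dots,k$, with fresh coins but the same data:
> $$b_t\sim\operatorname{Bernoulli}\!\big(\tfrac\kappa2\,v(L_{n+t}(h_t))\big),\qquad h_{t+1}=\Pi_C\big[h_t-\varepsilon\,b_t\,L_{n+t}'(h_t)\big].$$
> 3. **Return** a minimizer $\hat h$ of $\hat R$ over the pool $T$ of all iterates.

**Guarantees of global optimality.** Our main result is the following.

**Theorem 4** (Root-$n$ excess risk). *Let $R$ be $(\kappa,\gamma)$-regular. There is a constant $c$ depending only on $\kappa$ such that Algorithm 1 with $N=\lceil e^{c\gamma/\varepsilon}\rceil$ satisfies*
$$R(\hat h)-\inf_{h\in C}R(h)\lesssim\sqrt{\gamma/n}$$
*with probability at least $3/4$. The logarithm of its number of evaluations is $\lesssim\gamma/\varepsilon$. Moreover, $n^{-1/2}\lesssim\mathcal E_n(R)\lesssim\sqrt{\gamma/n}$ for all $n$.*

**Remark 5** (Scope). Selecting among $O(\log(2/\delta))$ independent repetitions on fresh data gives excess risk $\lesssim\sqrt{\gamma\log(2/\delta)/n}$ with probability $1-\delta$. No smoothness constant of $L$ enters the bound. We do not optimize the dependence on $\kappa$, and we do not treat unbounded losses.

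**Implications for the test loss distribution.** The selection step is justified by a bound that holds for any learning rule.

**Theorem 6** (Loss distributions of near-minimizers). *Let $R$ be $(\kappa,\gamma)$-regular and let $T\subset C$ be a fixed finite set. Let $H\in T$ depend arbitrarily on $L_1,\dots,L_n$, and put $\bar\Delta:=\mathbf E\Delta(H)$. Then*
$$\mathbf E\,W_1(\hat\nu_H,\nu_H)\lesssim\sqrt{\frac\gamma n}+\sqrt{\frac{\bar\Delta\log|T|}{n}}+\frac{\log|T|}{n}.$$

**Corollary 7** (Empirical minimizers). *If $H$ minimizes $\hat R$ over $T$, then*
$$\mathbf E\Delta(H)\lesssim\min_T\Delta+\sqrt{\gamma/n}+\frac{\log|T|}{n}.$$
*If $\mathcal H=\mathbb R^d$, every measurable minimizer $\hat h$ of $\hat R$ over $C$ satisfies $\mathbf E\Delta(\hat h)\lesssim\sqrt{\gamma/n}+d\log(3n)/n$.*

**Key points in the proof of Theorem 4.** Averaging several near-minimizers lowers the loss pointwise, by convexity. It cannot lower the risk by much, since the risk is already nearly minimal. The Jensen gap of the loss, a first-order quantity, is therefore bounded by a second-order one. So at every scale the loss is almost affine on near-minimizers. A telescoping martingale and a trace bound let us sum over the scales without a logarithm.

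For the pool, we compare the coins of Algorithm 1 with coins that steer towards a minimizer. The regret bound for gradient descent controls both the excess risk of the steered run and the relative entropy of the steering.

## 4 Limits of learning

**Monotonicity.** We first identify the risk functions that can be learned at all.

**Theorem 8** (Learnability). *A risk function $R$ satisfies $\mathcal E_n(R)\to0$ if and only if it is monotone. If it is not monotone, there are $\varepsilon_0,c>0$ with the following property. On the unit ball of $\mathbb R^d$, every learner using $1\le n\le cd$ examples has excess risk at least $\varepsilon_0$ with probability at least $1/2$, for some loss satisfying A2.*

By Proposition 3, $R_\sigma$ is learnable exactly when $c_\sigma\ge1$. The hard losses have Lipschitz gradients on the ball, so assuming a smooth loss does not help.

**Smoothness.** Now let $\psi$ be any odd score whose difference quotients on $[-2,2]$ lie in $[\kappa,1]$. For $b,r\in(0,1]$, define
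$$\omega_b(r):=\max_{|u|\le b,\ 0\le t\le r}\Big|\psi(u)-\frac{\psi(u+t)+\psi(u-t)}2\Big|.$$

**Theorem 9** (General scores).

(a) *For every $r\in(0,1]$, we have $n^{-1/2}\lesssim\mathcal E_n(M)\lesssim n^{-1/2}+\omega_1(r)+1/(nr^2)$.*

(b) *For each $b<1$ there are $c,r_0>0$, depending only on $\kappa$ and $b$, such that the following holds. If $r\le r_0$ and $\delta:=\omega_b(r)-\omega_b(r/2)>0$, then*
$$\mathcal E_n(M)\ge c\min\{\delta,\,1/(nr^2)\}.$$
*Furthermore, attaining excess risk below $c\delta$ with probability $3/4$ requires $e^{c/r^2}$ evaluations in the worst case, however many examples are available.*

**Corollary 10** (Exact rates).

(a) *If $\psi$ has a Lipschitz derivative on $[-1,1]$, then $\mathcal E_n(M)=\Theta(n^{-1/2})$. Conversely, this rate forces a Lipschitz derivative on $[-b,b]$ for every $b<1$.*

(b) *Suppose $\omega_1(r)$ and some $\omega_b(r)$ with $b<1$ are both $\Theta(r^s)$, where $1\le s\le2$. Then accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1-2/s})$ examples and $\exp(\Theta(\varepsilon^{-2/s}))$ evaluations.*

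The arctangent score has $s=2$. The intractability suspected in [9] is therefore real, but it is entirely computational.

## A Overview of appendix contents

Appendix B collects consequences of regularity. Appendix C proves the results of sections 2–4. Appendix D contains two standard helper lemmas.

## B Background and setup

Fix a $(\kappa,\gamma)$-regular $R$ and define
$$\ell(u):=\frac{\gamma u^2}{1+\gamma|u|}.$$
This function is even and convex, with $\ell(2u)\le4\ell(u)$. It satisfies
$$\tfrac12\min\{\gamma u^2,|u|\}\le\ell(u)\le\min\{\gamma u^2,|u|\},\qquad\ell(u+v)\le2\ell(u)+2\ell(v). \tag{4}$$

**Lemma 11.** *For $X,Y$ in $[0,1]$ and $D=Y-X$,*
$$R(Y)-R(X)\le\kappa^{-1}\mathbf ED_+-\kappa\,\mathbf ED_-, \tag{5}$$
$$\big|R(Y)-R(X)-\mathbf Ew_X(X)D\big|\le(4/\kappa)\,\mathbf E\ell(D). \tag{6}$$
*Moreover, $R$ has a minimizer $h^*\in C$. With $w^*:=w_{L(h^*)}$, every $h\in C$ satisfies*
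$$I(h):=\mathbf E_\mu\,w^*(L(h^*))\big(L(h)-L(h^*)\big)\ge0. \tag{7}$$

*Proof.* For (5), cut the segment from $X$ to $Y$ into $k$ equal steps, apply (3) to each, and let $k\to\infty$. In particular, $R$ is monotone and $\kappa^{-1}$-Lipschitz in $W_1$.

For (6), let $D^c$ be $D$ clipped to $[-1/\gamma,1/\gamma]$. Use (3) from $X$ to $X+D^c$, and the Lipschitz property from there to $Y$. The error is at most $\gamma\mathbf E(D^c)^2+(2/\kappa)\mathbf E|D-D^c|\le(4/\kappa)\mathbf E\ell(D)$.

Take a minimizing sequence $h_k$ converging weakly to $h^*\in C$. Convexity gives $(L(h^*)-L(h_k))_+\to0$ pointwise, so $R(h^*)=R^*$ by (5). Finally, convexity and monotonicity give $R((1-t)L(h^*)+tL(h))\ge R^*$. Applying (3) and letting $t\downarrow0$ yields (7). ∎

We also use the classical fact that, for $\delta\le1\le\gamma$, the $\gamma$-Lipschitz functions from $[0,1]$ to a fixed interval have a sup-norm $\delta$-net of log-cardinality $O(\gamma/\delta)$.

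## C Detailed proofs

### C.1 Proofs for section 2

*Proof of Proposition 2.* For (a), put $D=Y-X$ and $m=M(Y)-M(X)$. Subtracting the two defining equations gives $\mathbf E\,s(D-m)=0$, where $s\in[\kappa,1]$ is a random difference quotient of $\psi$. Thus
$$m=\mathbf EsD/\mathbf Es, \tag{8}$$
and $m^2\le\mathbf ED^2/\kappa$. By Taylor's theorem,
$$\big|\mathbf E\psi'(X-M(X))(D-m)\big|\le\tfrac\lambda2\,\mathbf E(D-m)^2\le(2\lambda/\kappa)\,\mathbf ED^2.$$
Dividing by $\mathbf E\psi'(X-M(X))\ge\kappa$ gives (3) with $w_X(u)=\psi'(u-M(X))/\mathbf E\psi'(X-M(X))$. This function has the required range and Lipschitz constant.

Part (b) follows from Taylor's theorem applied to $g$ and each $\phi_i$, with $w_X=\sum_i(\partial_ig)\phi_i'$. ∎

*Proof of Proposition 3.* Write $f=\eta\rho_\sigma$ and $c=c_\sigma$, so that $c$ is the unique minimizer of $f(u)-u$. By convexity, every optimal $\theta_X$ in (2) lies in $[-c,1-c]$. Since $f$ is locally Lipschitz, $R_\sigma$ is $W_1$-continuous.

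If $c\ge1$, then $\theta_Y\le0$, so $f(\cdot-\theta_Y)$ increases on $[0,1]$. For $X\le Y$, inserting $\theta_Y$ in (2) gives $R_\sigma(X)\le R_\sigma(Y)$.

If $c<1$, let $(X,Y)$ equal $(0,1-c)$ with probability $p$ and $(1,1)$ otherwise. Then $X\le Y$ and
$$R_\sigma(Y)-R_\sigma(X)\le p\,[f(1-c-\theta_X)-f(-\theta_X)].$$
As $p\to0$ we have $\theta_X\to1-c$, so the bracket tends to $-f(1-c)<0$. ∎

### C.2 Proofs for section 3

#### C.2.1 Partitions of near-minimizers

In this subsection only the law of $H$ matters, and we may assume its support is $T$. The symbol $\mathbf E$ integrates over $H$ and an *independent* test point $z$.

For a partition $\mathcal A$ of $T$, let $\operatorname{Ent}(\mathcal A)$ be the entropy of the cell containing $H$. Let $\mathbf E_{\mathcal A}$ average $H$ over its cell with $z$ fixed, and put $H_{\mathcal A}:=\mathbf E_{\mathcal A}H\in C$. Call a function $a(H,z)$ *$\mathcal A$-measurable* if it depends on $H$ only through its cell. Define the *distortion*
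$$V(\mathcal A):=\mathbf E\,\ell\big(L(H)-\mathbf E_{\mathcal A}L(H)\big).$$
By (4) and Jensen's inequality,
$$V(\mathcal A)\le4\,\mathbf E\ell(L(H)-a)\quad\text{for every $\mathcal A$-measurable }a. \tag{9}$$

We call a partition $\mathcal B$ *$m$-concentrated* if, conditionally on each cell,
$$\mathbf P\{\langle g,H-H_{\mathcal B}\rangle>u\}\le e^{1-mu^2}\quad\text{for all }\|g\|\le1,\ u>0.$$

**Lemma 12.** *For every $m>0$, each partition $\mathcal A$ has an $m$-concentrated refinement $\mathcal B$ with $\operatorname{Ent}(\mathcal B)\le\operatorname{Ent}(\mathcal A)+m$.*

*Proof.* Among refinements of $\mathcal A$, minimize $\operatorname{Ent}(\mathcal B)+m\,\mathbf E\|H-H_{\mathcal B}\|^2$. Comparison with $\mathcal A$ gives the entropy bound.

Suppose the displayed event has conditional probability $p>0$ in a cell of mass $p_0$. Splitting the cell along this event raises the entropy by at most $p_0\,p\log(e/p)$. It lowers the variance by at least $p_0\,p\,u^2$, because the mean on the event is at distance at least $u$ from the old mean. Minimality gives $mu^2\le\log(e/p)$. ∎

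For $0<\beta\le\kappa^2/32$, put $\chi(u):=\min\{\gamma u^2,\beta^2/\gamma\}$. Then
$$\chi(u)\le\min\{\beta|u|,2\ell(u)\},\qquad\chi\Big(\sum_{i=1}^ku_i\Big)\le k\sum_{i=1}^k\chi(u_i),\qquad\gamma u^2\le\chi(u)+\frac{\gamma^3u^4}{\beta^2}. \tag{10}$$
The next lemma shows that on a concentrated partition, this truncated error controls the full distortion.

**Lemma 13.** *Let $\mathcal B$ be $m$-concentrated and let $a$ be $\mathcal B$-measurable. With constants independent of $\beta$,*
$$V(\mathcal B)\lesssim\bar\Delta+m^{-1/2}, \tag{11}$$
$$V(\mathcal B)\lesssim\bar\Delta+\mathbf E\chi(L(H)-a)+\gamma^3/(\beta m)^2. \tag{12}$$

*Proof.* Write $L(H)=X+A+B$, where
$$X=L(H_{\mathcal B}),\qquad A=\langle L'(H_{\mathcal B}),H-H_{\mathcal B}\rangle.$$
Then $B\ge0$ by convexity, and $\mathbf E_{\mathcal B}A=0$. Concentration gives $\mathbf E|A|\lesssim m^{-1/2}$ and $\mathbf EA^4\lesssim m^{-2}$.

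Fix $H$, and let $Y=\max\{X+A,0\}$ and $w=w_X(X)$. Then $0\le Y\le L(H)$ and $|Y-X|\le|A|$. By (5) and (6),
$$R(H)\ge R(X)+\mathbf E_\mu w(Y-X)+\kappa\,\mathbf E_\mu(L(H)-Y)-(4/\kappa)\,\mathbf E_\mu\ell(A).$$
Here $R(X)\ge R^*$ and $w(Y-X)\ge wA+\kappa(Y-X-A)$. Since $w$ is $\mathcal B$-measurable, $\mathbf EwA=0$. Averaging over $H$ gives
$$\kappa\,\mathbf EB\le\bar\Delta+(4/\kappa)\,\mathbf E\ell(A). \tag{13}$$
Together with (9) and (4), this yields $V(\mathcal B)\le4\,\mathbf E\ell(A+B)\lesssim\bar\Delta+\mathbf E\ell(A)$. Now (11) follows from $\ell(A)\le|A|$.

For (12), let $\tilde H$ be a conditionally independent copy of $H$ given its cell, with corresponding terms $\tilde A,\tilde B$. Then
$$A-\tilde A=(L(H)-a)-(L(\tilde H)-a)-B+\tilde B.$$
By (10), for an absolute constant $c$,
$$2\gamma\,\mathbf EA^2=\gamma\,\mathbf E(A-\tilde A)^2\le8\,\mathbf E\chi(L(H)-a)+8\beta\,\mathbf EB+c\gamma^3/(\beta m)^2.$$
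By (13) and the restriction on $\beta$, we have $8\beta\,\mathbf EB\le\bar\Delta+\gamma\mathbf EA^2$. Absorb the last term on the left and use $\ell(A)\le\gamma A^2$. ∎

We next attach to each candidate a single tangent that serves at every scale.

**Lemma 14.** *For each $g\in C$ there is $g^\circ\in C$ such that the tangent $\alpha_g(h):=L(g^\circ)+\langle L'(g^\circ),h-g^\circ\rangle\le L(h)$ satisfies*
$$\mathbf E_\mu[L(h)-\alpha_g(h)]\lesssim\Delta(h)+\mathbf E_\mu\ell(L(h)-L(g))\quad\text{for all }h\in C.$$

*Proof.* Let $X=L(g)$ and $w=w_X(X)$. Define a random, increasing, convex function $\Phi$ by letting $\Phi(0)=0$ and letting $\Phi'(u)$ be $w+2\gamma u$ clipped to $[\kappa,1/\kappa]$. Put
$$\Psi(h):=R(g)+\mathbf E_\mu\Phi(L(h)-X).$$
Let $D=L(h)-X$, and let $D^c$ be $D$ clipped to $\{u:\kappa\le w+2\gamma u\le1/\kappa\}$, an interval containing $0$. Then
$$\Phi(D)=wD^c+\gamma(D^c)^2+\kappa^{-1}(D-D^c)_+-\kappa(D-D^c)_-.$$
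Hence (3) and (5) give $R(h)\le\Psi(h)$. Also $\Phi(u)-wu\le(2/\kappa)\ell(u)$, so (6) gives
$$\Psi(h)\le R(h)+(6/\kappa)\,\mathbf E_\mu\ell(D).$$

The function $\Psi$ is convex and continuous, so it has a minimizer $g^\circ$ on $C$. Let $s=\Phi'(L(g^\circ)-X)\ge\kappa$. First-order optimality gives $\mathbf E_\mu s\langle L'(g^\circ),h-g^\circ\rangle\ge0$. Therefore
$$\Psi(h)-R^*\ge\Psi(h)-\Psi(g^\circ)\ge\mathbf E_\mu s\,(L(h)-L(g^\circ))\ge\kappa\,\mathbf E_\mu[L(h)-\alpha_g(h)].$$
Combining the last two displays proves the claim. ∎

**Proposition 15** (Summable complexity). *Let $K_j:=\min_{\mathcal A}[\operatorname{Ent}(\mathcal A)+4^jV(\mathcal A)]$. Then*
$$S:=\sum_{j\ge0}2^{-j}K_j\lesssim\sqrt\gamma+\sqrt{\bar\Delta\log|T|}.$$

*Proof.* The partition into singletons gives $K_j\le\log|T|$, so $S<\infty$. Apply Lemma 12 to the trivial partition with $m=2^{4j/3}$. By (11),
$$K_j\lesssim2^{4j/3}+4^j\bar\Delta. \tag{14}$$
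This suffices at coarse scales. At fine scales we bound $K_j$ in terms of its neighbors.

Let $\mathcal A_j$ attain $K_j$, and let $\mathcal F_j$ be the common refinement of $\mathcal A_0,\dots,\mathcal A_j$. By subadditivity of entropy and (9),
$$\operatorname{Ent}(\mathcal F_j)\le\sum_{i\le j}K_i,\qquad V(\mathcal F_j)\le4^{1-j}K_j. \tag{15}$$
Fix an integer $q\ge1$. Implied constants will not depend on $q$ or $\beta$ until we choose them. The means $H_j:=H_{\mathcal F_j}$ form a martingale in the unit ball. Hence $D_j:=H_{j+q}-H_{j-q}$ satisfies
$$\sum_{j\ge q}\mathbf E\|D_j\|^2\le2q. \tag{16}$$

*Step 1: linearization.* Fix $j\ge q$. In each cell of $\mathcal F_{j-q}$, draw a representative from the conditional law of $H$, independently of everything else. Let $G$ be the representative of the cell containing $H$. Then $G$ and $H$ are conditionally independent and identically distributed given that cell, so $\mathbf E\ell(L(H)-L(G))\le4V(\mathcal F_{j-q})$. By Lemma 14, the remainder $B:=L(H)-\alpha_G(H)\ge0$ satisfies
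$$\mathbf EB\lesssim\bar\Delta+V(\mathcal F_{j-q}). \tag{17}$$
We construct a partition for each draw of the representatives and average over the draw at the end of Step 3.

*Step 2: coding the linear part.* Put $\zeta=L'(G^\circ)$ and $\Lambda_j=2^j\sqrt\gamma$. The operator $\mathbf E_\mu[\zeta\otimes\zeta]$ has eigenvalues $\lambda_i=\lambda_i(G)$ with sum at most $1$. Let $e_i$ be an orthonormal eigenbasis. Call $i$ *large* if $\Lambda_j\lambda_i\ge1$, and define
$$N_j(G):=\sum_{i\text{ large}}\sqrt{\Lambda_j\lambda_i}.$$
For large $i$, round $\langle D_j,e_i\rangle$ towards zero to a number $k_i/(\Lambda_j\sqrt{\lambda_i})$ with $k_i\in\mathbb Z$. Set the other coordinates to zero, and call the resulting vector $\tilde D$. Then
$$\Lambda_j^2\,\mathbf E_\mu\langle\zeta,D_j-\tilde D\rangle^2\le N_j(G)+\Lambda_j\|D_j\|^2. \tag{18}$$

To bound the entropy of $\tilde D$ within a cell, compare its law with the product of the laws on $\mathbb Z$ proportional to $\exp(-k^2/(\Lambda_j\lambda_i))$. Their normalizing constants are at most $1+\sqrt{\pi\Lambda_j\lambda_i}$, and $\sum_ik_i^2/(\Lambda_j\lambda_i)\le\Lambda_j\|D_j\|^2$. Entropy is at most cross-entropy. So refining $\mathcal F_{j-q}$ by the value of $\tilde D$ adds entropy at most
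$$\sqrt\pi\,\mathbf EN_j(G)+\Lambda_j\,\mathbf E\|D_j\|^2. \tag{19}$$

*Step 3: the recursion.* Refine once more by Lemma 12 with $m=\gamma2^{2j/3}$, obtaining $\mathcal B$. The function $a:=\alpha_G(H_{j-q})+\langle\zeta,\tilde D\rangle$ is $\mathcal B$-measurable. Since $\alpha_G$ is affine,
$$L(H)-a=\big[L(H)-\mathbf E_{\mathcal F_{j+q}}L(H)\big]+\mathbf E_{\mathcal F_{j+q}}B+\langle\zeta,D_j-\tilde D\rangle.$$
By (10),
$$\mathbf E\chi(L(H)-a)\le6V(\mathcal F_{j+q})+3\beta\,\mathbf EB+3\gamma\,\mathbf E\langle\zeta,D_j-\tilde D\rangle^2.$$
Insert this in (12), use $K_j\le\operatorname{Ent}(\mathcal B)+4^jV(\mathcal B)$, and average over the representatives. With (15) and (17)–(19), we obtain
$$K_j\lesssim\sum_{i\le j-q}K_i+4^{-q}K_{j+q}+\beta4^qK_{j-q}+\Lambda_j\mathbf E\|D_j\|^2+\mathbf EN_j(H)+\frac{\gamma2^{2j/3}}{\beta^2}+4^j\bar\Delta. \tag{20}$$
Here we replaced $G$ by $H$ in $N_j$, since they have the same law for every $j$.

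*Step 4: summation.* Let $j_0=q+\lceil\frac32\log_2\gamma\rceil$, and fix an integer $J\ge0$. For $j\ge J$ use $K_j\le\log|T|$. For $j<J$ use (14) if $j<j_0$, and (20) otherwise. Multiply by $2^{-j}$ and sum.

The first three terms of (20) contribute $\lesssim(2^{-q}+\beta2^q)S$. The fourth contributes at most $2q\sqrt\gamma$, by (16). For the fifth, every value of $H$ satisfies
$$\sum_j2^{-j}N_j(H)=\sqrt\gamma\sum_i\ \sum_{j:\Lambda_j\lambda_i\ge1}\sqrt{\lambda_i/\Lambda_j}\le4\sqrt\gamma\sum_i\lambda_i\le4\sqrt\gamma.$$
Finally, $\sum_{j\ge j_0}\gamma2^{-j/3}\lesssim\sqrt\gamma$ and $\sum_{j<j_0}2^{j/3}\lesssim2^{q/3}\sqrt\gamma$. Altogether,
$$S\lesssim(2^{-q}+\beta2^q)S+(q+2^{q/3}+\beta^{-2})\sqrt\gamma+2^J\bar\Delta+2^{-J}\log|T|.$$
Choose $q$ large and then $\beta$ small, both depending only on $\kappa$, so that the first term is absorbed on the left. Optimizing over $J\ge0$, and recalling that $\bar\Delta\le1/\kappa$, finishes the proof. ∎

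#### C.2.2 Generalization

*Proof of Theorem 6.* Let $\xi(f):=\sqrt n\,(\mathbf E_\mu f-\mathbf E_nf)$, where $\mathbf E_n$ is the sample average. By Kantorovich duality, $\sqrt n\,W_1(\hat\nu_H,\nu_H)$ is the supremum of $\xi(\phi(L(H)))$ over $1$-Lipschitz $\phi$ with $\phi(0)=0$. At an additive cost of $2$, we may take $\phi$ to be the maximizer in an $n^{-1/2}$-net, which has log-cardinality $O(\sqrt n)$.

Let $J=\lfloor\log_2\sqrt n\rfloor$. For $0\le j\le J$, let $\phi_j$ be the element nearest to $\phi$ in a minimal $2^{-2j/3}$-net, and put
$$f_j:=\phi_j\big(\mathbf E_{\mathcal A_j}L(H)\big),\qquad f_{J+1}:=\phi(L(H)).$$
The partitions $\mathcal A_j$ depend only on the law of $H$. Each $f_j$ is therefore a random member of a fixed finite family of functions of $z$, all bounded by $1$. Set $K_j'=K_j+2^{2j/3}$. Since $u^2\le2\ell(u)$ on $[-1,1]$, for $j\le J$ we have
$$\operatorname{Ent}(f_j)\lesssim K_j',\qquad\mathbf E\,\mathbf E_\mu(f_j-f_{J+1})^2\lesssim4^{-j}K_j'.$$

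Apply Lemma 17 with $s=2^{\min\{j,J\}}$ to the $j$th link of this chain. It gives $\mathbf E\xi(f_0)\lesssim K_0'$ and
$$\mathbf E\xi(f_j-f_{j-1})\lesssim2^{-j}(K_j'+K_{j-1}')\quad(1\le j\le J),$$
$$\mathbf E\xi(f_{J+1}-f_J)\lesssim2^{-J}\big(\log|T|+\sqrt n+K_J'\big).$$
The total is $\lesssim1+S+\log|T|/\sqrt n$. Now apply Proposition 15. ∎

*Proof of Corollary 7.* Suppose $H$ minimizes $\hat R$ over $T$ to within $1/(\kappa n)$, and let $g$ minimize $\Delta$ over $T$. By (5),
$$\Delta(H)\le\Delta(g)+\kappa^{-1}\big[W_1(\hat\nu_H,\nu_H)+W_1(\hat\nu_g,\nu_g)+1/n\big].$$
Apply Theorem 6 to $T$ and to $\{g\}$. The term $\sqrt{\bar\Delta\log|T|/n}$ is absorbed by the arithmetic-geometric mean inequality, which proves the first claim.

For the second, let $T$ be a $1/n$-net of $C$ with at most $(3n)^d$ points, and let $H$ be the point nearest to $\hat h$. Both $R$ and $\hat R$ are $\kappa^{-1}$-Lipschitz in $h$, so the preceding argument applies. ∎

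#### C.2.3 Reaching a global near-minimizer

**Proposition 16.** *For a suitable $c$ in Theorem 4, the pool satisfies $\log|T|\lesssim\gamma/\varepsilon$, and $\min_T\Delta\lesssim\varepsilon$ with probability at least $7/8$.*

*Proof.* The size bound follows from $|T|\le|\mathcal V|N(k+1)$. Take $h^*$ and $w^*$ from Lemma 11, and fix $v\in\mathcal V$ within $\varepsilon$ of $w^*$. Write $u_t=L_{n+t}(h_t)-L_{n+t}(h^*)$. We compare the coin probabilities
$$p_t=\frac\kappa2\,v(L_{n+t}(h_t)),\qquad q_t=\frac\kappa2\Big[w^*(L_{n+t}(h^*))+\frac{\kappa\gamma u_t}{1+\gamma|u_t|}\Big].$$
They satisfy $p_t\in[\kappa^2/2,1/2]$ and $q_t\in[0,1]$. Given the data, let $P$ and $Q$ be the laws of the coin sequence in a run using $p_t$ and $q_t$ respectively. Below, $\mathbf E$ integrates over the data and $Q$.

For every coin sequence, the regret bound for projected gradient descent [17] gives
$$\sum_{t=1}^kb_tu_t\le\frac{\|h_1-h^*\|^2}{2\varepsilon}+\frac{\varepsilon k}2\le\frac3\varepsilon.$$
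In expectation we may replace $b_t$ by $q_t$. Since $h_t$ is independent of $L_{n+t}$, this gives
$$\mathbf E\sum_{t=1}^k\big[I(h_t)+\kappa\,\ell(u_t)\big]\le\frac6{\kappa\varepsilon}. \tag{21}$$
Both summands are non-negative, by (7). By (6), it follows that $\mathbf E\min_{t\le k}\Delta(h_t)\lesssim1/(k\varepsilon)\le\varepsilon$.

Next, $|q_t-p_t|\lesssim\varepsilon+\min\{\gamma|u_t|,1\}$. The relative entropy between the two coins is therefore at most
$$\frac{(q_t-p_t)^2}{p_t(1-p_t)}\lesssim\varepsilon^2+\gamma\,\ell(u_t).$$
The chain rule and (21) give $\mathbf E\operatorname{KL}(Q\|P)\lesssim\gamma/\varepsilon$.

Let $E$ be the event $\min_t\Delta(h_t)\le c_1\varepsilon$. By Markov's inequality there are $c_1,c_2$, depending only on $\kappa$, such that with probability at least $9/10$ over the data,
$$Q(E)\ge\tfrac12\qquad\text{and}\qquad\operatorname{KL}(Q\|P)\le c_2\gamma/\varepsilon.$$
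Data processing gives $\operatorname{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$. Hence $P(E)\ge\frac14e^{-2c_2\gamma/\varepsilon}$. For $c$ large enough, all $N$ runs miss $E$ with probability at most $1/40$. ∎

*Proof of Theorem 4.* The pool is independent of $L_1,\dots,L_n$, and $\log|T|/n\lesssim\gamma/(n\varepsilon)=\varepsilon$. Condition on a pool as in Proposition 16. Corollary 7 and Markov's inequality then give $\Delta(\hat h)\lesssim\varepsilon$, except with probability $1/8$. The algorithm makes at most $|\mathcal V|N(k+1)(n+1)$ evaluations, and $n\le(\gamma/\varepsilon)^2$. For sample sizes too small for the algorithm, the upper bound on $\mathcal E_n$ follows from $\Delta\le1/\kappa$.

For the lower bound, take $d=2n$ and $C=[-d^{-1/2},d^{-1/2}]^d$. Draw signs $s\in\{\pm1\}^d$ uniformly, and let $L(h)=(1-s_ih_i)/2$ with $i$ uniform on $\{1,\dots,d\}$. The point $s/\sqrt d$ minimizes the loss pointwise, so (5) gives
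$$\Delta(h)\ge\frac\kappa{2d}\sum_{i=1}^d\big(d^{-1/2}-s_ih_i\big).$$
All summands are non-negative, and at least $n$ coordinates are unobserved. By symmetry, the sum of $s_i\hat h_i$ over those coordinates is non-positive with probability at least $1/2$. In that case $\Delta(\hat h)\ge\kappa/(4\sqrt{2n})$. ∎

### C.3 Proofs for section 4

Let $\mathcal X\subset\mathbb R^d$ be the code of Lemma 18, with hidden element $x^*$. Let $x(h)$ maximize $\langle h,x\rangle$ over $\mathcal X$, with ties broken in a fixed way.

*Proof of Theorem 8.* Suppose $R$ is monotone, and consider the functionals $c+\mathbf E\phi(X)$ with $\phi$ smooth and non-decreasing. These interpolate $R$ at any two laws. Indeed, if $R(\nu)>R(\nu')$, then $\nu$ is not stochastically dominated by $\nu'$. Some such $\phi$ then has a larger mean under $\nu$, and we can scale and shift it. Equal values are matched by a constant.

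The laws on $[0,1]$ form a compact space. By the lattice version of the Stone–Weierstrass theorem, $R$ is a uniform limit of finite minima of finite maxima of these functionals. Replace the minima and maxima by log-sum-exp approximations, and add a small positive multiple of $\mathbf EX$. The result is regular by Proposition 2(b). Thus $R$ is a uniform limit of regular risk functions, and Theorem 4 gives $\mathcal E_n(R)\to0$.

Now suppose $X\le Y$ and $R(X)-R(Y)=2\varepsilon_0>0$. By passing to one of eight equal pieces of the segment from $X$ to $Y$, and redefining $\varepsilon_0$, we may assume $Y-X\le1/8$. Choose $p\in(0,1)$ such that $\mathbf E|X'-X|\le p$ implies $R(X')\ge R(X)-\varepsilon_0$.

Draw $U$ as in Lemma 18 with $\varrho=p$, independently of $(X,Y)$, and set
$$L(h)=X+16(Y-X)\sum_{x\in U}\big(\langle h,x\rangle-\tfrac34\big)_+^2.$$
Distinct codewords have $\|x+x'\|<3/2$. On the unit ball, therefore, only the term of $x(h)$ can be non-zero, and A2 holds.

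We have $L(x^*)=Y$. If $x(h)\ne x^*$, then $L(h)=X$ with probability at least $1-p$, so $\Delta(h)\ge\varepsilon_0$. By Lemma 18, a learner achieves $x(\hat h)=x^*$ with probability at most $e^{-d/512}p^{-n}$. This is at most $1/2$ whenever $n\log(2/p)\le d/512$. ∎

*Proof of Theorem 9(a).* By (8), $M(Y)-M(X)\ge\kappa\,\mathbf E(Y-X)$ whenever $X\le Y$. This is all that the lower bound in Theorem 4 used.

For the upper bound, define on $[-1,1]$
$$\psi_r(u):=r^{-2}\int_{-r}^r\psi(u+t)(r-|t|)\,dt.$$
This score is odd, has slopes in $[\kappa,1]$, and is within $\omega_1(r)$ of $\psi$. The two M-locations thus differ by at most $\omega_1(r)/\kappa$. Also,
$$\psi_r''(u)=r^{-2}\big[\psi(u+r)+\psi(u-r)-2\psi(u)\big]. \tag{22}$$
By Proposition 2, Theorem 4 applies to $\psi_r$ with $\gamma\lesssim1+\omega_1(r)/r^2$. It remains to note that $\sqrt{\omega_1(r)/(nr^2)}\le\omega_1(r)+1/(nr^2)$. ∎

*Proof of Theorem 9(b).* Let $\tau=(1-b)/4$, take $r\le r_0\le\tau$, and put $d=\lfloor r^{-2}\rfloor$ and $C=\operatorname{conv}\mathcal X$. Since $\psi$ is odd, there are $0<|u_0|\le b$ and $0<t_0\le r$ such that
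$$g(t):=\psi(u_0)-\tfrac12[\psi(u_0+t)+\psi(u_0-t)]$$
satisfies $g(t_0)=\omega_b(r)$. Then $g(t_0)-g(t)$ is non-negative for $|t|\le t_0$, and at least $\delta$ for $|t|\le t_0/2$.

*The losses.* Draw $U$ as in Lemma 18 with $\varrho=1-p$, and let
$$P_U=\{h\in\mathbb R^d:\langle h,x\rangle\le1/16\text{ for all }x\in\mathcal X\setminus U\}.$$
This polyhedron contains $0$ and $x^*$. With a uniform coordinate $i$ and a uniform sign $s$, set
$$L(h)-\theta_0=\begin{cases}u_0+s\,t_0\sqrt d\,h_i&\text{with probability }p_1,\\-\tau\operatorname{sgn}(u_0)&\text{with probability }\frac12-p_1,\\\tau\operatorname{dist}(h;P_U)^2&\text{with probability }\frac12.\end{cases}$$
Take $\theta_0=\tau$ if $u_0>0$, and $\theta_0=b+\tau$ otherwise. Then A2 holds.

Let $F(h)=\mathbf E_\mu\psi(L(h)-\theta_0)$. The average of $\psi(u_0\pm t_0)$ has the sign of $u_0$ and magnitude at most $1$. We can therefore choose $p_1\in[\kappa\tau/4,1/2]$, independent of $x^*$, so that $F(x^*)=0$. Then $M(x^*)=\theta_0$, and since $\psi$ is $1$-Lipschitz,
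$$\Delta(h)\ge F(h)=\frac{p_1}d\sum_{i=1}^d\big[g(t_0)-g(t_0\sqrt d\,h_i)\big]+\frac12\,\mathbf E\psi\big(\tau\operatorname{dist}(h;P_U)^2\big).$$
Both terms on the right are non-negative. There are two cases.

- If $\|h\|^2<3/16$, at least a quarter of the coordinates have $\sqrt d\,|h_i|\le1/2$. The first term is then at least $p_1\delta/4$.
- Otherwise $\langle h,x(h)\rangle\ge\|h\|^2\ge3/16$, because $h\in\operatorname{conv}\mathcal X$. If $x(h)\ne x^*$, the distance to $P_U$ is at least $1/8$ with probability at least $p$. The second term is then at least $p\kappa\tau/128$.

We conclude that
$$\Delta(h)\ge\frac{\kappa\tau}{128}\min\{\delta,p\}\quad\text{unless }x(h)=x^*. \tag{23}$$

*Examples.* Take $p=\min\{1/2,\,d/(2048n)\}$, so that $(1-p)^n\ge e^{-d/1024}$. By Lemma 18, a learner finds $x^*$ with probability at most $e^{-d/1024}$, which is below $1/2$ for small $r_0$. Since $\delta\le r\le1/2$, (23) gives the bound on $\mathcal E_n(M)$.

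*Evaluations.* Take $p=1$, so that $U=\{x^*\}$. An evaluation at $h$ depends on $x^*$ only through the projection of $h$ onto $P_{\{x^*\}}$. Consider instead the projection onto $P_\emptyset$. By Carathéodory's theorem, its residual is a non-negative combination of at most $d$ active constraint normals. The two projections agree unless $x^*$ is one of these normals.

Fix the learner's randomness and all example variables other than $U$, and run it with $P_\emptyset$ in place of $P_U$. If it makes $m$ evaluations, these and its output single out at most $md+1$ codewords. For every other $x^*$, the true run is identical and ends with $x(\hat h)\ne x^*$. By (23), success with probability $3/4$ requires $md+1\ge\frac34e^{d/512}$. ∎

*Proof of Corollary 10.* The first claim of (a) is Proposition 2 with Theorem 4. For the converse, apply Theorem 9(b) with $n=\lfloor1/(\delta r^2)\rfloor$. It gives $\delta=O(r\sqrt\delta)$, that is, $\omega_b(r)-\omega_b(r/2)=O(r^2)$. Summing over dyadic scales gives $\omega_b(r)=O(r^2)$. By (22), the functions $\psi_r''$ are uniformly bounded on $[-b,b]$. Their uniform limit $\psi=\lim_{r\to0}\psi_r$ therefore has a Lipschitz derivative there.

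For the upper bounds in (b), run Algorithm 1 for $\psi_r$ with $r$ of order $\varepsilon^{1/s}$, so that $\gamma=O(\varepsilon^{1-2/s})$. For the lower bounds, there is a fixed $k$ such that $\omega_b(r)-\omega_b(2^{-k}r)=\Omega(r^s)$. One of the $k$ intervening dyadic scales then has $\delta=\Omega(r^s)$. Apply Theorem 9(b) at that scale, with $r$ a large multiple of $\varepsilon^{1/s}$. ∎

## D Helper results

**Lemma 17.** *Let $f$ be a data-dependent member of a fixed finite family of functions bounded by $2$ in absolute value. For $0<s\le\sqrt n$,*
$$\mathbf E\xi(f)\le\operatorname{Ent}(f)/s+2s\,\mathbf E\,\mathbf E_\mu f^2.$$

*Proof.* Since $e^x\le1+x+2x^2$ for $x\le2$, each fixed member $g$ satisfies $\mathbf E\exp(s\xi(g)-2s^2\mathbf E_\mu g^2)\le1$. Let $p(g)=\mathbf P\{f=g\}$. By Jensen's inequality,
$$\mathbf E\big[s\xi(f)-2s^2\mathbf E_\mu f^2+\log p(f)\big]\le\log\sum_gp(g)\,\mathbf Ee^{s\xi(g)-2s^2\mathbf E_\mu g^2}\le0.$$
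Rearranging gives the claim. ∎

**Lemma 18.** *There is a set $\mathcal X\subset\{\pm d^{-1/2}\}^d$ with $|\mathcal X|\ge e^{d/512}$ whose distinct elements have inner products at most $1/16$. Let $x^*$ be uniform on $\mathcal X$. Let $U$ contain $x^*$, and each other element independently with probability $\varrho$. If $\varrho>0$, then from $n$ conditionally independent copies of $U$, no rule identifies $x^*$ with probability above $e^{-d/512}\varrho^{-n}$.*

*Proof.* By Hoeffding's inequality, each vertex has inner product above $1/16$ with at most a fraction $e^{-d/512}$ of all vertices. Greedy selection yields $\mathcal X$.

Given the $n$ sets, $x^*$ is uniform on their intersection. The intersection has size $1+Z$, where $Z$ is binomial with parameters $|\mathcal X|-1$ and $\varrho^n$. The success probability is thus at most $\mathbf E[1/(1+Z)]\le1/(|\mathcal X|\varrho^n)$. ∎
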